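# On the Strict Pseudocontraction Inequality without Squares: A Fixed Point Theorem and a Counterexample in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mappings $T$ in a real Hilbert space that satisfy $\|Tu-Tv\|\le\|u-v\|+\kappa\|(I-T)u-(I-T)v\|$ with $\kappa<1$. On the real line these are the $\kappa$-strict pseudocontractions. In general, convexity of the fixed point set, demiclosedness and convergence of the usual Mann viscosity algorithms can fail for every $\kappa>0$. We prove that, if $\kappa<4/5$, such a self-mapping of a nonempty bounded closed convex set still has a fixed point, and that its fixed point set is a Hölder retract. For every $\kappa>\sqrt{15}/4$, we construct such a self-mapping of the unit ball without fixed points, in any infinite-dimensional Hilbert space. The critical constant therefore lies in $[4/5,\sqrt{15}/4]$. Its exact value is left open.

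**Keywords:** strict pseudocontraction; fixed point property; nonlinear resolvent; Mann viscosity algorithm; Hölder retract

**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction and Preliminaries

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $\kappa\in[0,1)$, and $M:=(1-\kappa^2)^{-1/2}$. Given $T:C\to C$, we write $B:=I-T$. We say that $T$ is:

(i) a $\kappa$-strict pseudocontraction if $\|Tu-Tv\|^2\le\|u-v\|^2+\kappa\|Bu-Bv\|^2$ for all $u,v\in C$;

(ii) of class $U_\kappa$ if $\|Tu-Tv\|\le\|u-v\|+\kappa\|Bu-Bv\|$ for all $u,v\in C$;

(iii) $\kappa$-sectorial if it is Lipschitzian and $\langle Bu-Bv,u-v\rangle\ge-\kappa\|Bu-Bv\|\|u-v\|$ for all $u,v\in C$.

Since $\|Bu-Bv\|\le\|Tu-Tv\|+\|u-v\|$, (i) implies (ii), and (ii) makes $T$ a $\frac{1+\kappa}{1-\kappa}$-Lipschitzian mapping. By Lemma 1(c) below, (ii) implies (iii). The $0$-sectorial mappings are the Lipschitzian pseudocontractions. For $\kappa=1$, the inequality in (ii) would hold for every mapping.

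In 2019, Ceng, Petruşel and Yao [1] studied Mann viscosity subgradient extragradient algorithms for finitely many strict pseudocontractions. In their closing example, they establish (i) by checking (ii). This is legitimate there: on the real line, both conditions say that the difference quotients of $T$ lie in $[-\frac{1+\kappa}{1-\kappa},1]$. In higher dimensions the two conditions differ, which suggests the following question.

*Let $C$ be bounded and $\kappa<1$. Must every self-mapping of $C$ of class $U_\kappa$ have a fixed point?*

For strict pseudocontractions, existence is due to Browder and Petryshyn [2], and it extends to continuous pseudocontractions; see [3]. The Hilbert space arguments rely on the monotonicity of $B$, which (ii) does not provide. Unsquared perturbation inequalities with both constants below one were used by Casazza and Christensen [4] to invert linear operators. Kovalev and Onninen [5] used the differential form of the inequality in (iii) to prove injectivity of Sobolev mappings in $\mathbf R^n$. To our knowledge, the question above has not been considered.

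Two recent results are close to it. First, after work of Goebel and Kirk [6] and Lifshitz [7], Ma [8] proved that $T$ has a fixed point in a bounded $C$ if its iterates share a Lipschitz constant below $\pi/2$; see also [9]. An example of Baillon, recalled in [8], shows that $\pi/2$ is optimal. Second, the preprint [10] establishes the fixed point property for nonexpansive mappings in every reflexive space, and so under every equivalent norm on $H$. Neither result covers $U_\kappa$ for any $\kappa>0$, because this class contains mappings with repelling fixed points (Example 2).

In this paper, we show that the answer is positive for $\kappa<4/5$, even for $\kappa$-sectorial mappings, and negative for $\kappa>\sqrt{15}/4$. In terms of $M$, which bounds the Lipschitz constants of all resolvents of $B$, these ranges are $M<5/3$ and $M>4$. A mapping that is nonexpansive under an equivalent norm has uniformly Lipschitzian resolvents. Our counterexample shows that this consequence of nonexpansiveness does not by itself give fixed points, in contrast with [10].

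We need three lemmas. The first estimate in Lemma 1(b) also appears in [5].

**Lemma 1.** *For $a,b\in H$, consider the inequality*
$$\langle a,b\rangle\ge-\kappa\|a\|\|b\|.\tag{1}$$

*(a) It holds if and only if $\|a\|\le M\|a+tb\|$ for all $t>0$.*

*(b) It implies $\max\{\|a\|,\|b\|\}\le M\|a+b\|$ and $\|a\|\le\|a+b\|+\kappa\|b\|$.*

*(c) It follows from $\|a-b\|\le\|a\|+\kappa\|b\|$.*

**Proof.** If $\langle a,b\rangle\ge0$, both statements in (a) are true. Otherwise, $\min_{t>0}\|a+tb\|^2=\|a\|^2-\langle a,b\rangle^2/\|b\|^2$, which gives (a). The first part of (b) follows from (a) and the symmetry of (1). The remaining claims follow from $\|a\|\|a\pm b\|\ge\|a\|^2\pm\langle a,b\rangle$. □

**Lemma 2.** *(Minty's theorem and the sum theorem; see [11].) Let $F$ be a Hilbert space, $V$ a bounded skew-adjoint linear operator on $F$, and $\psi$ a proper lower semicontinuous convex function on $F$. Then $I+V+\partial\psi$ is surjective.*

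**Lemma 3.** *([12], Lemma 1.) Let $S$ be a Lipschitzian self-mapping of a bounded complete metric space. Suppose that there are $c_0>0$ and $q\in(0,1)$ with $\operatorname{dist}(S^{n+1}u,S^nu)\le c_0q^n$ for all $u$ and $n$. Then $u\mapsto\lim_nS^nu$ is Hölder continuous.*

## 2. Main Results

Until the end of the proof of Theorem 1, we assume that $\operatorname{diam}C\le D$ for some $D\in(0,\infty)$ and that $T:C\to C$ is $\kappa$-sectorial. We first show, by the method of continuity, that Browder's approximating curve [13] exists for every $\kappa<1$.

**Lemma 4.** *For all $t>0$ and $u\in C$, there is a unique $J_tu\in C$ with $J_tu+tBJ_tu=u$. The mappings $J_t$ and $I-J_t$ are $M$-Lipschitzian, and*
$$\|BJ_tu\|\le\frac D{1+t},\qquad\|J_tu-u\|\le Mt\|Bu\|.\tag{2}$$

**Proof.** Uniqueness and the Lipschitz bounds follow from Lemma 1(b). The equation for $x=J_tu$ can be written as
$$x=\tfrac1{1+t}u+\tfrac t{1+t}Tx.$$
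For small $t$, Banach's principle solves it.

Suppose that $J_s$ exists on $C$ and that $s<t\le s(1+1/M)$. Then $x\mapsto J_s\big(\frac stu+(1-\frac st)x\big)$ is a self-mapping of $C$ with Lipschitz constant at most $M/(M+1)$. Its fixed point satisfies $x+tBx=u$. By induction, $J_t$ exists for all $t>0$.

The identity $(1+t)Bx=u-Tx$ gives the first estimate in (2). Lemma 1(a), with $a=x-u$ and $b=Bx-Bu$, gives the second. □

For $r>0$ and $u\in C$, put
$$K_r:=\{x\in C:\|Bx\|\le r\},\qquad d(u):=\sup_{r>0}\operatorname{dist}(u,K_r).$$
Each $K_r$ is nonempty by (2). The function $d$ is $1$-Lipschitzian, is bounded by $D$, and vanishes exactly on $\operatorname{Fix}(T)$. Moreover,
$$d(u)\le\liminf_{n\to\infty}\|u-p_n\|\quad\text{whenever }\{p_n\}\subset C\text{ and }Bp_n\to0.\tag{3}$$

Now let $\kappa<4/5$. Then $k:=\sqrt{(1+\kappa)/(1-\kappa)}$ is smaller than $3$. Define
$$\lambda:=\frac{k+5}8,\quad\vartheta_0:=2\arctan\frac{2k}{k+3},\quad c:=\lambda\cos\vartheta_0,\quad\beta:=\frac c{M^2},\quad q:=\sqrt{1-\frac{c^2}{M^2}}.$$
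We have $\vartheta_0<\pi/2$ and $\lambda,c,\beta,q\in(0,1)$. A fixed point will be obtained from the following implicit scheme, whose anchor moves with the iterate.

**Algorithm 1**

**Initial Step:** Take any $x_0\in C$.

**Iteration Steps:** Given $x_n$, proceed as follows.

Step 1. Choose $\alpha_n\in(0,1)$ so that $\operatorname{dist}(x_n,K_{\alpha_nD})\ge\lambda d(x_n)$.

Step 2. Find $z_n\in C$ with $z_n=\alpha_nx_n+(1-\alpha_n)Tz_n$.

Step 3. Put $x_{n+1}=(1-\beta)x_n+\beta z_n$.

Every sufficiently small $\alpha_n$ is admissible in Step 1, but we do not claim a computable bound for it. In Step 2, $z_n=J_tx_n$ with $1+t=1/\alpha_n$.

**Lemma 5.** *Let $\kappa<4/5$ and $u\in C$. There is a closed convex set $W(u)\subset C$ with the following properties:*

*(a) every $z\in W(u)$ satisfies $\|z-u\|\le Md(u)$ and $d((1-\beta)u+\beta z)\le qd(u)$;*

*(b) $J_tu\in W(u)$ whenever $\operatorname{dist}(u,K_{D/(1+t)})\ge\lambda d(u)$.*

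**Proof.** Write $d=d(u)$. If $d=0$, take $W(u)=\{u\}$. Otherwise, choose $p_n\in C\setminus\{u\}$ with $Bp_n\to0$ and $\|p_n-u\|\to d$. Passing to a subsequence, assume that $p_n\rightharpoonup p$. Put
$$W(u):=\{z\in C:\|z-u\|\le Md,\ \langle z-u,p-u\rangle\ge cd^2\}.$$
For $z\in W(u)$, (3) gives
$$d(u+\beta(z-u))^2\le d^2-2\beta\langle z-u,p-u\rangle+\beta^2\|z-u\|^2\le(1-2\beta c+\beta^2M^2)d^2=q^2d^2.$$
This proves (a).

Fix $t$ as in (b). By (2), $J_tp_n-p_n\to0$. Since $I-J_t$ is $M$-Lipschitzian, we get $\|J_tu-u\|\le Md$. It remains to estimate the angle between $J_tu-u$ and $p_n-u$.

For fixed $n$, set
$$e:=\frac{p_n-u}{\|p_n-u\|},\qquad\gamma(s):=J_t(u+s(p_n-u))-u\quad(0\le s\le1).$$
The curve $\gamma$ is Lipschitzian, and $\|\gamma(s)\|\ge\lambda d$ by (2) and the choice of $t$. Hence the angle $\vartheta_n(s)\in[0,\pi]$ between $\gamma(s)$ and $e$ is a Lipschitzian function of $s$. Also, $\vartheta_n(1)\to0$ as $n\to\infty$.

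For almost every $s\in(0,1)$, both $\gamma$ and $\vartheta_n$ are differentiable at $s$. At such a point, put
$$a:=\frac{\gamma'(s)}{\|p_n-u\|},\quad b:=e-a,\quad a_1:=\langle a,e\rangle,\quad a_2:=\|a-a_1e\|.$$
The increments of $J_t$ and $I-J_t=tBJ_t$ satisfy (1), and hence so do $a$ and $b$. We have
$$\langle a,b\rangle=a_1-a_1^2-a_2^2,\qquad\|a\|^2\|b\|^2=\langle a,b\rangle^2+a_2^2.$$
Thus (1) yields $-\langle a,b\rangle\le\kappa Ma_2$. Since $1+\kappa^2M^2=M^2$, this means
$$\Big(a_1-\frac12\Big)^2+\Big(a_2-\frac{\kappa M}2\Big)^2\le\frac{M^2}4.\tag{4}$$

Suppose that $\vartheta:=\vartheta_n(s)$ lies in $(0,\pi)$. Differentiating $\cos\vartheta_n=\langle\gamma,e\rangle/\|\gamma\|$, we find
$$-\vartheta_n'=\frac{\langle\gamma',\tau\rangle}{\|\gamma\|},\qquad\tau:=\frac{e-\cos\vartheta\,\gamma/\|\gamma\|}{\sin\vartheta}.$$
Here $\|\tau\|=1$ and $\langle\tau,e\rangle=\sin\vartheta$, so $\langle a,\tau\rangle\le a_1\sin\vartheta+a_2|\cos\vartheta|$. By (4),
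$$-\vartheta_n'(s)\le\frac{\|p_n-u\|}{\lambda d}\,g(\vartheta_n(s)),\qquad g(\vartheta):=\frac{\sin\vartheta+\kappa M|\cos\vartheta|+M}2.\tag{5}$$
If $\vartheta_n(s)\in\{0,\pi\}$, then $\vartheta_n'(s)=0$, and (5) holds as well.

Let $\Psi$ be the primitive of $1/g$ on $[0,\pi]$ with $\Psi(0)=0$. Integrating (5) and letting $n\to\infty$, we obtain
$$\limsup_{n\to\infty}\Psi(\vartheta_n(0))\le1/\lambda.$$
For $\vartheta\le\pi/2$, put $\omega=\tan(\vartheta/2)$. Since $M(1+\kappa)=k$ and $M(1-\kappa)=1/k$,
$$g(\vartheta)=\frac{(k+\omega)^2}{2k(1+\omega^2)},\qquad\Psi(\vartheta)=\frac{4\omega}{k+\omega}.$$
In particular, $\Psi(\vartheta_0)=8/(k+5)=1/\lambda$. As $\Psi$ is strictly increasing, $\limsup_n\vartheta_n(0)\le\vartheta_0$. Therefore
$$\langle J_tu-u,p-u\rangle=\lim_{n\to\infty}\|J_tu-u\|\|p_n-u\|\cos\vartheta_n(0)\ge\lambda d^2\cos\vartheta_0=cd^2,$$
which proves (b). □

Ma's proof in [8] also uses a curve estimate whose extremal case is a quarter circle. If we used only the Lipschitz constant of $J_t$, we would have to replace $g$ by $M$ and assume $M<\pi/2$. The directional information in (4) is what extends the range to $M<5/3$.

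**Theorem 1.** *Let $C$ be bounded and $\kappa<4/5$. Let $T:C\to C$ be $\kappa$-sectorial, for instance of class $U_\kappa$. Put $\varrho:=\beta M/(1-q)$, which depends only on $\kappa$. Then $\operatorname{Fix}(T)\neq\emptyset$, and:*

*(a) every sequence generated by Algorithm 1 converges strongly to some $x^*\in\operatorname{Fix}(T)$, with $\|x_n-x^*\|\le\varrho q^nd(x_0)$;*

*(b) if $\{p_n\}\subset C$ and $p_n-Tp_n\to0$, then $\operatorname{dist}(u,\operatorname{Fix}(T))\le\varrho\liminf_n\|u-p_n\|$ for all $u\in C$;*

*(c) there is a Hölder continuous retraction of $C$ onto $\operatorname{Fix}(T)$.*

**Proof.** **Step 1.** We prove (a) and (b). Lemma 5 gives
$$d(x_n)\le q^nd(x_0),\qquad\|x_{n+1}-x_n\|\le\beta Mq^nd(x_0).$$
So $\{x_n\}$ converges to some $x^*\in C$ at the stated rate. By continuity, $d(x^*)=0$, that is, $x^*\in\operatorname{Fix}(T)$. Taking $x_0=u$ and $n=0$, and using (3), we obtain (b).

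**Step 2.** We prove (c), following the construction in [12]. Fix a free ultrafilter on the positive integers, and let $\Theta u\in C$ be the weak limit of $\{J_ju\}_{j\ge1}$ along it. Then $\Theta$ is $M$-Lipschitzian. The set $W(u)$ is weakly closed and contains $J_ju$ for all large $j$. Hence $\Theta u\in W(u)$.

Put $S:=(1-\beta)I+\beta\Theta$. As in Step 1, $\|S^{n+1}u-S^nu\|\le\beta MDq^n$ and $\lim_nS^nu\in\operatorname{Fix}(T)$. Since $S$ fixes every point of $\operatorname{Fix}(T)$, this limit defines a retraction. It is Hölder continuous by Lemma 3. □

We now turn to the counterexample, which will be the resolvent of a multivalued operator.

For $L\ge1$, call $\Gamma\subset H\times H$ an *$L$-graph* if, for every $t>0$:

(G1) each $u\in H$ has a decomposition $u=x+ty$ with $(x,y)\in\Gamma$;

(G2) $\|x-x'\|\le L\|x-x'+t(y-y')\|$ for all $(x,y),(x',y')\in\Gamma$.

The decomposition is then unique, and $J_t^\Gamma u:=x$ is $L$-Lipschitzian. Multiplying all second components by the same positive number preserves $L$-graphs. We call $\Gamma$ *conical* if it is invariant under all these rescalings.

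Let $G$ be an $L$-graph in a closed subspace $E\ne\{0\}$, and let $\Pi$ be a bounded linear projection of $H$ onto $E$. Then
$$G^\Pi:=\{(x,y)\in E\times H:(x,\Pi y)\in G\}\tag{6}$$
is an $L\|\Pi\|$-graph in $H$, with resolvents $J_t^G\circ\Pi$.

A family $(\Gamma_s)_{0\le s\le1}$ is a *Lipschitz path* if there is $L_0>0$ with the following property. For all $s,s'$ and $(x,y)\in\Gamma_s$, some $y'$ satisfies
$$(x,y')\in\Gamma_{s'},\qquad\|y'-y\|\le L_0|s-s'|(1+\|y\|).\tag{7}$$
Since (7) gives $1+\|y'\|\le(1+L_0)(1+\|y\|)$, a finite concatenation of Lipschitz paths is again a Lipschitz path.

**Lemma 6.** *Let $(\Gamma_s)$ be a Lipschitz path of $L$-graphs, and let $L'>L$. Then there are $R>1$ and an $L'$-graph that coincides with $\Gamma_0$ on $\{\|y\|\ge R\}$ and with $\Gamma_1$ on $\{\|y\|\le1\}$.*

**Proof.** Choose $\delta>0$ so small that $\varepsilon:=LL_0\delta<1$ and $(L+\varepsilon)/(1-\varepsilon)\le L'$. Put
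$$\chi(r):=\min\Big\{1,\max\Big\{0,1-\delta\log\frac{1+r}2\Big\}\Big\},\qquad\Gamma:=\{(x,y):(x,y)\in\Gamma_{\chi(\|y\|)}\}.$$
The two coincidences hold with $R=2e^{1/\delta}$.

Fix $t$ and $u$, and write $u=x_s+ty_s$ with $(x_s,y_s)\in\Gamma_s$. By (7) and (G2),
$$\|x_{s'}-x_s\|\le tLL_0|s-s'|(1+\|y_s\|).$$
So $s\mapsto\chi(\|y_s\|)$ is a continuous self-mapping of $[0,1]$. A fixed point of it gives (G1) for $\Gamma$.

Next, take $(x_j,y_j)\in\Gamma$, $j=1,2$, with $\|y_1\|\le\|y_2\|$. Put $u_j=x_j+ty_j$ and $s_j=\chi(\|y_j\|)$. Then $|s_1-s_2|\le\delta\|y_1-y_2\|/(1+\|y_1\|)$. By (7), there is $y_1'$ with $(x_1,y_1')\in\Gamma_{s_2}$ and $\|y_1'-y_1\|\le L_0\delta\|y_1-y_2\|$. Applying (G2) in $\Gamma_{s_2}$, we get
$$\|x_1-x_2\|\le L\|u_1-u_2\|+\varepsilon t\|y_1-y_2\|\le(L+\varepsilon)\|u_1-u_2\|+\varepsilon\|x_1-x_2\|.$$
This proves (G2) for $\Gamma$ with constant $L'$. □

**Lemma 7.** *Let $\Gamma^+,N,\Gamma^-$ be $L$-graphs, and let $r>0$. Suppose that $\Gamma^+$ coincides with $N$ on $\{\|y\|\le r\}$ and that $\Gamma^-$ coincides with $N$ on $\{\|y\|\ge r\}$. Then the set equal to $\Gamma^+$ on $\{\|y\|\ge r\}$ and to $\Gamma^-$ on $\{\|y\|\le r\}$ is an $L$-graph.*

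**Proof.** Fix $t>0$, and consider the closed sets
$$H^\pm:=\{u:\pm(\|u-J_t^Nu\|-tr)\ge0\},$$
which cover $H$. By uniqueness, the $\Gamma^+$-decomposition of $u$ has $\|y\|<r$ exactly when the $N$-decomposition does. So it has $\|y\|\ge r$ exactly when $u\in H^+$. Likewise, the $\Gamma^-$-decomposition has $\|y\|\le r$ exactly when $u\in H^-$. On $H^+\cap H^-$, the three decompositions agree.

Thus every $u$ has a unique decomposition in the new set, and its first component is $J_t^{\Gamma^\pm}u$ on $H^\pm$. This mapping is $L$-Lipschitzian, because every segment from $H^+$ to $H^-$ meets $H^+\cap H^-$. □

We shall apply these lemmas to a decreasing sequence of hemispheres with empty intersection. The space is retracted onto each hemisphere along a twisted family of lines, modelled on the classical Hopf-type fibration of $\mathbf R^3$ by skew lines; see [14].

**Theorem 2.** *Let $H$ be infinite-dimensional and $\sqrt{15}/4<\kappa<1$. There is a mapping $T:H\to H$ of class $U_\kappa$ that takes its values in the unit sphere and has no fixed point. In particular, the closed unit ball has a fixed-point-free self-mapping of class $U_\kappa$.*

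**Proof.** The assumption means that $M>4$. Fix $L\in(4,M)$. Until the last step, we work in $H=\mathbf Rw_0\oplus\ell^2(\mathbf C)$. Here $\|w_0\|=1$, and $\ell^2(\mathbf C)$ carries the real part of its usual inner product, so that multiplication by $i$ is skew-adjoint.

**Step 1.** We define the hemispheres. Let $f_0,f_1,\dots$ be the standard basis of $\ell^2(\mathbf C)$. Let $F_m$ be the closed complex span of $\{f_j:j\ge m\}$, with closed unit ball $\mathbb B_m$. For a small $\theta\in(0,\pi/6]$, to be fixed in Step 3, put
$$w_{m+1}:=\cos\theta\,w_m+\sin\theta\,f_m,\qquad E_m:=\mathbf Rw_m\oplus F_m,$$
$$\Sigma_m:=\{x\in E_m:\|x\|=\sqrt2,\ \langle x,w_m\rangle\ge0\}.$$
Each $w_m$ is a unit vector orthogonal to $F_m$. We have $E_{m+1}\subset E_m$, and $\langle x,w_m\rangle=\cos\theta\,\langle x,w_{m+1}\rangle$ for $x\in E_{m+1}$. Hence $\Sigma_{m+1}\subset\Sigma_m$.

If $x$ lies in every $E_m$, then $|\langle x,w_m\rangle|\le(\cos\theta)^j\|x\|$ for all $m$ and $j$. So $x\in\bigcap_mF_m=\{0\}$. Consequently,
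$$\bigcap_m\Sigma_m=\emptyset.\tag{8}$$

**Step 2.** We parametrize $\Sigma_m$ by $\mathbb B_m$. For $\varphi\in[0,\theta]$, put $w^\varphi:=\cos\varphi\,w_m+\sin\varphi\,f_m$. Every $x\in E_m$ can be written uniquely as
$$x=\ell_\varphi(a,\eta):=aw^\varphi+(1+i+ia)\eta=(1+i)\eta+a(w^\varphi+i\eta),$$
with $a\in\mathbf R$ and $\eta\in F_m$. Explicitly,
$$a=\frac{\langle x,w_m\rangle}{\cos\varphi},\qquad\eta=\frac{P_{F_m}x-a\sin\varphi\,f_m}{1+i+ia}.\tag{9}$$

Let $r:=\|\eta\|\le1$. The equation $\|\ell_\varphi(a,\eta)\|^2=2$ reads
$$A_2a^2+2A_1a-2(1-r^2)=0,$$
where
$$A_2=1+r^2+2\sin\varphi\,\langle f_m,i\eta\rangle,\qquad A_1=r^2+\sin\varphi\,\langle f_m,(1+i)\eta\rangle.$$
Put $\Delta:=A_1^2+2A_2(1-r^2)$. For $\varphi=0$, we have $\Delta=2-r^4\ge1$. So, for small $\theta$, we have $A_2,\Delta\ge1/2$ on $\mathbb B_m$, and $A_1>0$ when $r=1$. The equation then has exactly one nonnegative root,
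$$h_\varphi(\eta)=(\sqrt\Delta-A_1)/A_2,$$
and this root vanishes when $r=1$. Define $\sigma_\varphi(\eta):=\ell_\varphi(h_\varphi(\eta),\eta)\in\Sigma_m$.

Conversely, let $x\in\Sigma_m$. In (9), we have $a\ge0$ and
$$\|P_{F_m}x-a\sin\varphi\,f_m\|\le\sqrt2+a/2\le(2+a)/\sqrt2\le|1+i+ia|,$$
so $\eta\in\mathbb B_m$. Thus $\sigma_\varphi:\mathbb B_m\to\Sigma_m$ is a bijection.

We claim that, uniformly in $m$ and $\varphi\in[0,\theta]$,
$$\operatorname{Lip}(\sigma_\varphi)\le2\sqrt2+o(1)\qquad(\theta\to0).\tag{10}$$
The functions $A_1,A_2$ and their gradients in $\eta$ differ by $O(\theta)$ from those for $\varphi=0$, uniformly on $\mathbb B_m$ and in $m$. As $A_2,\Delta\ge1/2$, the same is true of the derivative $\sigma_\varphi'$. It therefore suffices to prove $\|\sigma_0'\|^2\le8$.

Put $x=\sigma_0(\eta)$, $a=h_0(\eta)$ and $\nu=w_m+i\eta$. The vector
$$\sigma_0'(\eta)\xi=(1+i+ia)\xi+(h_0'(\eta)\xi)\nu$$
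is orthogonal to $x$. Hence it is the projection of $(1+i+ia)\xi$ onto $x^\perp$ along $\nu$. This projection has norm $\|x\|\|\nu\|/\langle x,\nu\rangle$, where
$$\|\nu\|^2=1+r^2,\qquad\langle x,\nu\rangle=A_2a+A_1=\sqrt{2-r^4}.$$
From $a^2+r^2|1+i+ia|^2=2$, we get $(1+r^2)|1+i+ia|^2=4+2a$. Moreover,
$$a=\frac{2(1-r^2)}{r^2+\sqrt{2-r^4}}\le2(1-r^4).$$
It follows that
$$\|\sigma_0'(\eta)\|^2\le\frac{2(1+r^2)|1+i+ia|^2}{2-r^4}=\frac{4(2+a)}{2-r^4}\le8,$$
which proves (10).

**Step 3.** We construct $L$-graphs over $\Sigma_m$. Let $P$ be the orthogonal projection of $F_m$ onto $\mathbf Cf_m$. For $\varepsilon\in[0,1]$, define $\psi_\varepsilon$ on $F_m$ by $\psi_\varepsilon(\eta)=\varepsilon\|P\eta\|$ on $\mathbb B_m$ and $\psi_\varepsilon=+\infty$ elsewhere. For $\eta\in\mathbb B_m$,
$$\partial\psi_\varepsilon(\eta)=\varepsilon Z(\eta)+\mathcal N(\eta),\qquad\mathcal N(\eta):=\{\tau\eta:\tau\ge0,\ \tau(1-\|\eta\|)=0\}.\tag{11}$$
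Here $Z(\eta)=\{P\eta/\|P\eta\|\}$ if $P\eta\ne0$, and $Z(\eta)$ is the closed unit disc of $\mathbf Cf_m$ otherwise. Put
$$G_m(\varphi,\varepsilon):=\big\{\big(\sigma_\varphi(\eta),\ \mu(w^\varphi+i\eta)+\zeta\big):\eta\in\mathbb B_m,\ \mu\in\mathbf R,\ \zeta\in\partial\psi_\varepsilon(\eta)\big\}.$$

For such a pair $(x,y)$, we have $x+ty=\ell_\varphi(b,\eta)+t\zeta$ with $b=h_\varphi(\eta)+t\mu$. So, for $u\in E_m$, the equation $u=x+ty$ is equivalent to
$$b=\frac{\langle u,w_m\rangle}{\cos\varphi},\qquad u-bw^\varphi=(1+i+ib)\eta+t\zeta.\tag{12}$$
Lemma 2 provides $\eta$ and $\zeta$, and then $\mu=(b-h_\varphi(\eta))/t$. This gives (G1) in $E_m$.

Every $v=bw^\varphi+\xi$ with $b\in\mathbf R$ and $\xi\in F_m$ satisfies
$$|b|+\|\xi\|\le\frac{1+\sin\varphi}{\cos\varphi}|\langle v,w_m\rangle|+\|P_{F_m}v\|\le\sqrt{\frac2{1-\sin\theta}}\,\|v\|.\tag{13}$$
Subtract two instances of (12), and take the inner product with $\eta-\eta'$. Using the monotonicity of $\partial\psi_\varepsilon$, the skew-adjointness of $i$, the bound $\|\eta'\|\le1$ and (13), we obtain
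$$\|\eta-\eta'\|\le\|u-u'-(b-b')w^\varphi\|+|b-b'|\le\sqrt{\frac2{1-\sin\theta}}\,\|u-u'\|.$$
Together with (10), this gives (G2) with constant $4+o(1)$.

We now fix $\theta$, independently of $m$, so small that $G_m(\varphi,\varepsilon)^\Pi$ is an $L$-graph for all $m,\varphi,\varepsilon$ and every projection $\Pi$ onto $E_m$ with $\|\Pi\|\le1/\cos\theta$.

**Step 4.** We link consecutive hemispheres. Let $Q_m$ be the orthogonal projection onto $E_m$. Put
$$\Pi_0:=I,\qquad\Pi_{m+1}u:=\frac{\langle u,w_m\rangle}{\cos\theta}w_{m+1}+P_{F_{m+1}}u.$$
Each $\Pi_m$ is a projection onto $E_m$ of norm at most $1/\cos\theta$. Define
$$N_m:=G_m(0,0)^{\Pi_m},\qquad N_m':=G_m(\theta,1)^{Q_m}.$$
The graph $N_m$ is conical. We join it to $N_m'$ by three Lipschitz paths of $L$-graphs.

First, move $\Pi$ linearly from $\Pi_m$ to $Q_m$. The intermediate operators are projections onto $E_m$ with the same norm bound. To pass from $\Pi$ to $\Pi'$ in (7), take $y'=y+(\Pi-\Pi')y$, so that $\Pi'y'=\Pi y$.

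Second, move $\varphi$ from $0$ to $\theta$, keeping $\varepsilon=0$ and $\Pi=Q_m$. Let
$$x=\sigma_\varphi(\eta)=\sigma_{\varphi'}(\eta'),\qquad Q_my=\mu(w^\varphi+i\eta)+\zeta,\quad\zeta\in\mathcal N(\eta).$$
By (9), $\|\eta'-\eta\|$ is at most an absolute constant times $|\varphi'-\varphi|$. If $\zeta\ne0$, then $\|\eta\|=1$, so $a=0$ in (9) and $\eta'=\eta$. Hence $\zeta\in\mathcal N(\eta')$ in every case. Since $|\mu|\le\|y\|/\cos\theta$, condition (7) holds with
$$y'=y+\mu\big(w^{\varphi'}-w^\varphi+i(\eta'-\eta)\big).$$

Third, move $\varepsilon$ from $0$ to $1$. By (11), we can take $y'=y+(\varepsilon'-\varepsilon)\zeta_1$ with a suitable $\zeta_1\in Z(\eta)$, and $\|\zeta_1\|\le1$.

We next show that
$$N_m'\text{ coincides with }N_{m+1}\text{ on }\{\|y\|\le1/3\}.\tag{14}$$
Let $\|y\|\le1/3$. Since $w^\theta=w_{m+1}$, we can write $Q_my=\mu w_{m+1}+\xi$ with $\xi\in F_m$. Then
$$\Pi_{m+1}y=\mu w_{m+1}+(I-P)\xi,$$
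and $|\mu|+\|\xi\|\le2/3$ by (13). By definition, $(x,y)\in N_m'$ means that $x=\sigma_\theta(\eta)$ for some $\eta\in\mathbb B_m$ with
$$\xi-i\mu\eta\in\partial\psi_1(\eta).$$
If $P\eta\neq0$, every element of $\partial\psi_1(\eta)$ has norm at least $1$, by (11). So the inclusion forces $\eta\in\mathbb B_{m+1}$. For such $\eta$, since $\|P\xi\|\le1$, it is equivalent to
$$(I-P)\xi-i\mu\eta\in\mathcal N(\eta).$$
On $\mathbb B_{m+1}$, the mapping $\sigma_\theta$ of level $m$ equals the mapping $\sigma_0$ of level $m+1$. These conditions therefore say exactly that $(x,y)\in N_{m+1}$, which proves (14).

By Lemma 6 and (14), there are $R_m>1$ and an $M$-graph equal to $N_m$ on $\{\|y\|\ge R_m\}$ and to $N_{m+1}$ on $\{\|y\|\le1/3\}$. Put $r_0:=1$ and $r_{m+1}:=r_m/(3R_m)$, so that $r_m\downarrow0$. Multiply the second components of this graph by $r_m/R_m$. Since $N_m$ and $N_{m+1}$ are conical, the resulting $M$-graph $\Gamma^{(m)}$ satisfies
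$$\Gamma^{(m)}=N_m\ \text{ on }\{\|y\|\ge r_m\},\qquad\Gamma^{(m)}=N_{m+1}\ \text{ on }\{\|y\|\le r_{m+1}\}.$$
By construction, all its first components lie in $\Sigma_m$.

**Step 5.** We assemble the mapping. Put $\Lambda_0:=N_0$. Suppose that $\Lambda_m$ is an $M$-graph equal to $N_m$ on $\{\|y\|\le r_m\}$. Define $\Lambda_{m+1}$ to be $\Lambda_m$ on $\{\|y\|\ge r_m\}$ and $\Gamma^{(m)}$ on $\{\|y\|\le r_m\}$. By Lemma 7, it is an $M$-graph, and it equals $N_{m+1}$ on $\{\|y\|\le r_{m+1}\}$. Let
$$\Lambda:=\bigcup_{m\ge0}\{(x,y)\in\Lambda_m:\|y\|\ge r_m\}.$$
The union is increasing, so $\Lambda$ satisfies (G2) with constant $M$.

To check (G1), fix $u$ and $t$. The sets $\Sigma_m$ are closed and decreasing, so (8) gives $\operatorname{dist}(u,\Sigma_m)>tr_m$ for some $m$. Write $u=x+ty$ with $(x,y)\in\Lambda_m$. If $\|y\|\le r_m$, then $x\in\Sigma_m$ and $\|u-x\|\le tr_m$, a contradiction. Hence $(x,y)\in\Lambda$.

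Thus $\Lambda$ is an $M$-graph all of whose pairs satisfy $\|x\|=\sqrt2$ and $y\ne0$. Every infinite-dimensional Hilbert space contains an isometric copy of our model space. Applying (6) with the orthogonal projection onto that copy, we get a graph with the same properties in the given space.

Put $T:=J_1^\Lambda$. If $u=x+y$ with $(x,y)\in\Lambda$, then $Tu=x$ and $u-Tu=y\neq0$. So $T$ has no fixed point. For two such pairs, (G2) and Lemma 1(a) show that $x-x'$ and $y-y'$ satisfy (1). Lemma 1(b) then gives
$$\|Tu-Tu'\|\le\|u-u'\|+\kappa\|(I-T)u-(I-T)u'\|.$$
The mapping $u\mapsto T(\sqrt2u)/\sqrt2$ has all the required properties. □

Let $\kappa^*$ be the supremum of those $\kappa$ for which the question in Section 1 has a positive answer in all Hilbert spaces. Theorems 1 and 2 give
$$0.8\le\kappa^*\le\sqrt{15}/4<0.969.$$
We do not know the exact value of $\kappa^*$.

We close with two examples. They show that, for every $\kappa\in(0,1)$, the class $U_\kappa$ lies outside the reach of the usual tools.

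**Example 1.** Let $H=\mathbf R\times\ell^2$, $C=[0,1]\times\{\|\xi\|\le1\}$, and $T(s,\xi):=(\kappa\|\xi\|,\xi)$. For $u,v\in C$, put $a=Tu-Tv$ and $b=Bu-Bv$. The vector $b$ lies on the first axis, and the first coordinate of $a$ has modulus at most $\kappa\|a\|$. So (1) holds, and $T$ is of class $U_\kappa$ by Lemma 1(b).

The set $\operatorname{Fix}(T)=\{(\kappa\|\xi\|,\xi):\|\xi\|\le1\}$ is not convex. For an orthonormal sequence $\{e_n\}$, the fixed points $(\kappa,e_n)$ converge weakly to $(\kappa,0)$, which is not fixed. Thus $I-T$ is not demiclosed at zero, unlike the mappings in Lemma 3 of [1]. For $\kappa<4/5$, Theorem 1(b) is a substitute for demiclosedness.

**Example 2.** Let $H=\mathbf C$ and $\varepsilon=\kappa/3$. Put
$$\chi(r):=\min\Big\{\frac\pi2+\varepsilon,\ \varepsilon\log^+\frac1{2r}\Big\},\qquad Vz:=e^{i\chi(|z|)}z,\qquad T:=I-\varepsilon V,$$
with $V0=0$. The mapping $T$ sends the closed unit disc into itself, and $\operatorname{Fix}(T)=\{0\}$.

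For distinct $z,z'$ with $|z'|\le|z|$, put $a=z-z'$ and $b=Vz-Vz'$. Then $|b-e^{i\chi(|z|)}a|\le\varepsilon|a|$. Hence $|b|\le2|a|$, and the angle between $a$ and $b$ is at most $\pi/2+\varepsilon+\arcsin\varepsilon$. Consequently, $\langle a,b\rangle\ge-2\varepsilon|a||b|$, and
$$|a-\varepsilon b|^2\le|a|^2+6\varepsilon^2|a||b|\le(|a|+\kappa\varepsilon|b|)^2.$$
So $T$ is of class $U_\kappa$. Near $0$, however, $Tz=\omega z$ with $\operatorname{Re}\omega=1+\varepsilon\sin\varepsilon>1$. The iterates of $T$ are therefore not uniformly Lipschitzian in any norm.

In the notation of [1], take $N=1$, $T_1=T$, $C=H$, $A=0$, $f=0$ and $\sigma_n=0$. Both algorithms of that paper become
$$x_{n+1}=(1-\delta_n)x_n+\delta_nT((1-\alpha_n)x_n),$$
where $\alpha_n,\delta_n\in(0,1)$ and $\alpha_n\to0$. Each step multiplies $x_n$ by a complex number with positive real part, so $x_1\ne0$ implies $x_n\neq0$ for all $n$. If $x_n$ tended to $0$, this real part would eventually exceed $1$, a contradiction. Thus neither algorithm converges to the fixed point from any $x_1\ne0$. For $\kappa<4/5$, Algorithm 1 above, run on the disc, converges to it from every starting point.
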